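\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{THE MINIMAX ADVERSARIAL RISK OF GAUSSIAN CLASSIFICATION WITH EXPONENTIALLY MANY RANDOM CLASSES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal defense against adversarial perturbations is known for two Gaussian classes, but the multi-class problem has been solved explicitly only in special cases. We determine the limiting minimax risk for about $e^{rd}$ equally likely classes in dimension $d\to\infty$. The class templates have i.i.d.\ entries of finite variance, the noise is white Gaussian, and an $\ell_p$-bounded adversary ($1\le p\le\infty$) sees both the class and the noise. The answer is governed by single-letter thresholds $r_2\le r_3\le\cdots$. The minimax risk of deterministic classifiers tends to $0$ for $r<r_2$ and to $1$ for $r>r_2$. That of randomized classifiers is a staircase: it tends to $1-1/L$ for $r_L<r<r_{L+1}$. For Gaussian templates and $\ell_2$ attacks we evaluate the thresholds, and show that they are all distinct when the attack power is less than half the signal power. For $\ell_\infty$ attacks, the generalized likelihood ratio test (GLRT) attains $r_2$ to first order in the attack budget if the template entries have an exponential moment. It falls strictly short for antipodal entries whose amplitude exceeds the budget.
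\end{abstract}

\section{Introduction}

A classifier that is accurate on clean data can often be defeated by a small perturbation chosen after inspecting the input~\cite{szegedy}. Gaussian hypothesis testing is a basic setting in which to ask how much of this vulnerability is unavoidable. For two classes, the minimax defense is a linear detector~\cite{bhagoji}. Puranik, Madhow and Pedarsani~\cite{pmp1} proposed the generalized likelihood ratio test (GLRT) as a defense that remains available when the minimax rule is unknown, and later applied it to several classes~\cite{pmp2}. This leaves the benchmark itself open. What is the minimax risk of a multi-class problem, and how close does the GLRT come to it?

In this paper, we study these questions for random templates in high dimension. Without an adversary, Shannon's random coding argument shows that $e^{rd}$ classes can be told apart when the rate $r$ is below a mutual information. We find the corresponding law for an adversary who sees the noisy sample before perturbing it. A whole sequence of thresholds appears. Above the rate $r_L$, a typical sample can be moved to a point that typical samples of $L-1$ other classes can also reach. Randomized classifiers lose accuracy in steps, $1,\frac12,\frac13,\dots$, as the thresholds are crossed, while deterministic classifiers lose all of it at the first one. The thresholds are distinct in some models and coincide in others. Our results are asymptotic, and do not cover rates exactly equal to a threshold.

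\head{Related Work:}
Optimal robust classifiers for two Gaussian classes are derived in~\cite{bhagoji}. Unequal priors, and three classes with collinear means, are treated in~\cite{dobriban}. For general multi-class data, the optimal risk of randomized classifiers is the value of a multimarginal transport problem~\cite{trillos}, or of a linear program on a conflict hypergraph~\cite{dai}. These programs are posed on the full data space, and our theorem evaluates their limit for the present model. Finitely supported examples in which randomization helps are given in~\cite{gnecco}.

In information theory, Csisz\'ar and K\"orner~\cite{ck} study a jammer who knows the message but not the noise. We borrow their idea of testing a candidate through its joint types with rival codewords. Jammers with causal access to the noisy output are studied in~\cite{suresh}. If the noise is formally set to zero, our thresholds become random coding bounds for list decoding~\cite{zbj} and multiple packing~\cite{bf}. Our converse for randomized classifiers is a soft covering argument~\cite{hv} for tuples. The converse for deterministic classifiers uses a spectral certificate in the spirit of Lov\'asz~\cite{lovasz}. We construct it by analytic continuation, and transfer it to the random templates by sampling methods related to~\cite{rv,bhhs}.

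\section{List-based defense}
\label{sec:defense}

Logarithms are natural, $D$ is relative entropy, and $\|\cdot\|$ is the Euclidean or spectral norm. For $\mathbf e\in\mathbb R^d$ we use the normalized norms $\|\mathbf e\|_p=(d^{-1}\sum_i|\mathbf e[i]|^p)^{1/p}$ and $\|\mathbf e\|_\infty=\max_i|\mathbf e[i]|$. For a scalar random variable, $\|\cdot\|_p$ is the $L^p$ norm. The \emph{type} of several vectors in $\mathbb R^d$ is the empirical law of their $d$ tuples of coordinates.

\head{Gaussian hypothesis testing:}
Fix $p\in[1,\infty]$, $\epsilon>0$, $\sigma>0$, and a law $P$ on $\mathbb R$ with finite variance. There are $K$ equally likely hypotheses
\[
\mathcal H_k:\quad \mathbf X=\mathbf Z+\mathbf e,\qquad \mathbf Z=\bm\mu_k+\mathbf N,\qquad \mathbf N\sim\mathcal N(0,\sigma^2I_d),\qquad \|\mathbf e\|_p\le\epsilon .
\]
The entries of the templates $\mathcal M=(\bm\mu_1,\dots,\bm\mu_K)$ are drawn independently from $P$ and revealed to both players.

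\head{Minimax formulation:}
A classifier is a Borel map $h$ from $\mathbb R^d$ to probability vectors on the $K$ labels, and may depend on $\mathcal M$ in any way. It is \emph{deterministic} if its entries are $0$ or $1$. The adversary knows $h$, $k$ and $\mathbf N$, but not the classifier's coin tosses. The risk is
\[
R(h)=1-\frac1K\sum_{k=1}^K\E_{\mathbf N}\,a_h(k,\bm\mu_k+\mathbf N),\qquad
a_h(k,\mathbf z)=\inf_{\|\mathbf e\|_p\le\epsilon}h_k(\mathbf z+\mathbf e),
\]
where $a_h$ is universally measurable. Let $R^*_{\rm rand}$ be the infimum of $R(h)$ over all classifiers, and $R^*_{\rm det}$ the infimum over deterministic ones. For $p=\infty$, $R^*_{\rm det}$ is the optimum adversarial risk of~\cite{pmp1}.

\head{The defense:}
Let $\gamma$ be the law of $(U,Z)$, where $Z=U+N$ with $U\sim P$ and $N\sim\mathcal N(0,\sigma^2)$ independent. Put $\gamma_L=\gamma\otimes P^{\otimes(L-1)}$. The defense has parameters $L\ge2$ and $r',\delta>0$. The set of laws
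\[
\mathcal Q=\{q:\ D(q\|\gamma_L)\le (L-1)r'\}
\]
is convex and weakly compact. Let $A_k$ be the open set of all $\mathbf z$ such that
\begin{itemize}
\item the type of $(\bm\mu_k,\mathbf z)$ is at Prokhorov distance less than $\delta$ from $\gamma$, and
\item for all distinct labels $k_2,\dots,k_L$ other than $k$, the type of $(\bm\mu_k,\mathbf z,\bm\mu_{k_2},\dots,\bm\mu_{k_L})$ is at distance less than $\delta$ from $\mathcal Q$.
\end{itemize}
On observing $\mathbf x$, form the list
\[
\mathcal L(\mathbf x)=\{k:\ \mathbf x-\mathbf e\in A_k\text{ for some }\|\mathbf e\|_p\le\epsilon\}.
\]
Output a uniformly random member of the list, or label $1$ if it is empty. Like the GLRT, this rule searches for a perturbation that explains the data under each hypothesis. It also rejects explanations in which the noise is implausibly well aligned with other templates.

\section{Multi-class Gaussian Hypothesis Testing}

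For $L\ge2$, an \emph{$L$-collision} is a law $\nu$ of real random variables $(X,(U_1,Z_1),\dots,(U_L,Z_L))$ that is invariant under permutations of the $L$ pairs and satisfies
\[
(U_j,Z_j)\sim\gamma,\qquad \|X-Z_j\|_p\le\epsilon .
\]
It describes one coordinate of $L$ samples that can all be moved to a common point. Write $\nu^{(j)}$ for the law of $(U_j,Z_j,(U_i)_{i\ne j})$, and define
\begin{equation}\label{eq:rL}
J(\nu)=\frac{D(\nu^{(1)}\|\gamma_L)}{L-1},\qquad r_L=\inf\{J(\nu):\ \nu\text{ is an $L$-collision}\}.
\end{equation}
In particular, $r_2=\inf I(U_2;U_1,Z_1)$. We also put $r_1=0$ and
\[
r_\infty=\inf\{I(U;X):\ (U,Z)\sim\gamma,\ \|X-Z\|_p\le\epsilon\}.
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:defense}, $r_2\le r_3\le\cdots$ and $r_L\to r_\infty$. If $d\to\infty$ and $d^{-1}\log K\to r\in(0,\infty)$, then, in probability over the templates,
\[
R^*_{\rm det}\to\begin{cases}0,&r<r_2,\\ 1,&r>r_2,\end{cases}
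\qquad\qquad
R^*_{\rm rand}\to\begin{cases}1-1/L,&r_L<r<r_{L+1},\ L\ge1,\\ 1,&r>r_\infty.\end{cases}
\]
\end{theorem}

\subsection{Analysis}

We first record two properties of the thresholds. We then analyze the defense and prove the two converses.

\begin{lemma}\label{lem:mono}
Let $\nu$ be an $L$-collision with $J(\nu)<\infty$. For $1\le s<L$, the divergence $D_s$ of the law of $(U_1,Z_1,U_2,\dots,U_{s+1})$ from $\gamma_{s+1}$ is at most $sJ(\nu)$. Moreover, $r_L$ is nondecreasing with limit $r_\infty$.
\end{lemma}

\begin{proof}
With $D_0=0$, the chain rule gives
\[
D_s-D_{s-1}=I(U_{s+1};Z_1,U_1,\dots,U_s).
\]
By symmetry these increments are nondecreasing, so $D_s/s$ is nondecreasing. This proves the first claim, and discarding one pair shows $r_L\le r_{L+1}$.

Given $(U,Z,X)$ as in the definition of $r_\infty$, draw $L$ copies of $(U,Z)$ independently given $X$. Each increment is then at most $I(U;X)$, so $r_L\le r_\infty$.

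Conversely, choose $L$-collisions $\nu_L$ with $J(\nu_L)\le r_L+1/L$. The laws of $(U_2,Z_2,X)$ are tight, and a subsequential limit is feasible for $r_\infty$. Let $[X]$ be the cell containing $X$ in a partition of $\mathbb R$ into $m$ intervals whose endpoints are not atoms of the limiting law of $X$. Condition on $[X]$ and use superadditivity of divergence from a product law. Under $\nu_L$ this gives
\[
(L-1)J(\nu_L)\ge D\big(\operatorname{law}(U_2,\dots,U_L)\,\|\,P^{\otimes(L-1)}\big)\ge (L-1)I(U_2;[X])-\log m .
\]
By lower semicontinuity, $\lim r_L\ge I(U;[X])$ under the limit law. Refining the partition gives $\lim r_L\ge r_\infty$.
\end{proof}

We will twice need to repair the marginals of a collision. Let $P_Z$ be the law of $Z$, and $\kappa=d\gamma/d(P\otimes P_Z)$. Since $P$ has finite variance, $\log\kappa\in L^1(\gamma)$, with mean $I_0=I(U;Z)$. For a function $0\le\rho(u,z)\le1$, put $\bar\rho(z)=\E[\rho(U,Z)\mid Z=z]$. Define a measure $\nu[\rho]$ by giving $X=Z_1=\dots=Z_L$ the measure $\bar\rho P_Z$ and, when this common value is $z$, drawing the $U_j$ independently from $\rho(u,z)\kappa(u,z)P(du)/\bar\rho(z)$. Each pair then has marginal $\rho\gamma$, and
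\begin{equation}\label{eq:fill}
\frac{d\nu[\rho]^{(1)}}{d\gamma_L}=\rho(u_1,z)\prod_{j=2}^L\frac{\rho(u_j,z)\kappa(u_j,z)}{\bar\rho(z)} .
\end{equation}
In particular, $\nu_0=\nu[1]$ is a collision that uses no attack, and $J(\nu_0)=I_0$.

\begin{lemma}\label{lem:slack}
The infimum in \eqref{eq:rL} is unchanged if we require $\|X-Z_j\|_p<\epsilon$.
\end{lemma}

\begin{proof}
For $p<\infty$, mix $\nu$ with a small amount of $\nu_0$ and use convexity of $J$.

Let $p=\infty$ and $J(\nu)<\infty$. Put $f=d\nu^{(1)}/d\gamma_L$, chosen symmetric in its last $L-1$ arguments, and write $\Ent(f)=\int f\log f\,d\gamma_L$. We modify $\nu$ in four steps, each of which preserves its symmetry.

First, restrict $\nu$ to the event that $|Z_j-U_j|\le M$ and $f(U_j,Z_j,(U_i)_{i\ne j})\le M$ for every $j$. The density $f$ is replaced by some $f_M\le\min(f,M)$. As $M\to\infty$ we have $f_M\uparrow f$, and $\Ent(f_M)\to\Ent(f)$ by dominated convergence.

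Second, replace each $Z_j$ by $Z_j-\delta\sign(Z_j-X)$, where $0<\delta\le\epsilon/2$. Now $|X-Z_j|\le\epsilon-\delta$. This splits the measure $f_M\gamma_L$ into three pieces and translates them by $0$ or $\pm\delta$ in $z$. The noise is Gaussian and has been restricted to $[-M,M]$, so the new density is at most $4M$ for small $\delta$. It tends to $f_M$ in $L^1$ as $\delta\to0$, by continuity of translation.

Third, let $q$ be the density with respect to $\gamma$ of the new marginal of a pair, and reweight by $\prod_j1/\max\{1,q(U_j,Z_j)\}$. Each pair now has marginal $(1-\rho)\gamma$ for some $0\le\rho\le1$. The mass lost is at most $L\int(q-1)_+d\gamma$, which tends to zero with $\delta$. Hence the resulting density $f'\le4M$ still tends to $f_M$ in $L^1$, and $\Ent(f')\to\Ent(f_M)$.

Finally, add $\nu[\rho]$. This gives a collision $\nu'$ with $\|X-Z_j\|_\infty<\epsilon$. Let $\tau=\int\rho\,d\gamma$, and let $f''$ be the density \eqref{eq:fill}. Using $\rho\le1$ and Jensen's inequality,
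\[
\Ent(f'')\le(L-1)\Big(\int\rho|\log\kappa|\,d\gamma+\tau\log\frac1\tau\Big),
\]
and the right side tends to zero with $\tau$. By convexity,
\[
(L-1)J(\nu')\le\Ent(f')+\Ent(f'')-\tau\log\tau-(1-\tau)\log(1-\tau).
\]
Letting $\delta\to0$ and then $M\to\infty$ sends $\tau$ to zero and gives $\limsup J(\nu')\le J(\nu)$.
\end{proof}

\head{Performance of the defense:}
We show that
\begin{equation}\label{eq:ach}
r<r_L\quad\Longrightarrow\quad R^*_{\rm rand}\le1-\frac1{L-1}+o(1),
\end{equation}
and that the same holds for $R^*_{\rm det}$ when $L=2$. In bounds on the risks, $o(1)$ denotes a random variable tending to zero in probability. Fix $r'\in(r,r_L)$.

We claim that for some $\delta>0$, every list has at most $L-1$ members, whatever $d$ and the templates are. Suppose not. Along a sequence $\delta\to0$ there are then distinct labels $k_1,\dots,k_L$, points $\mathbf z_j\in A_{k_j}$, and a point $\mathbf x$ with $\|\mathbf x-\mathbf z_j\|_p\le\epsilon$ for all $j$. The types of $(\mathbf x,(\bm\mu_{k_j},\mathbf z_j)_{j\le L})$ are tight, because the type of each pair tends to $\gamma$ and $\mathbf x$ is within $\epsilon$ of $\mathbf z_1$. A subsequential limit $\nu$ satisfies $(U_j,Z_j)\sim\gamma$, $\|X-Z_j\|_p\le\epsilon$ and $\nu^{(j)}\in\mathcal Q$ for every $j$. Average $\nu$ over permutations of the pairs. Since $\mathcal Q$ is convex and invariant under permutations of the last $L-1$ coordinates, we obtain an $L$-collision with $J\le r'<r_L$, a contradiction.

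Fix such a $\delta$. Under $\mathcal H_k$, the coordinates of $(\bm\mu_k,\mathbf Z,\bm\mu_{k_2},\dots,\bm\mu_{k_L})$ are i.i.d.\ with law $\gamma_L$. By Sanov's theorem~\cite{dz}, their type falls in a given closed set with probability at most $\exp(-d\inf D(\cdot\|\gamma_L)+o(d))$, the infimum being over that set. The law of large numbers and a union bound now give
\[
\Pr(\mathbf Z\notin A_k)\le o(1)+K^{L-1}e^{-d(L-1)r'+o(d)}\to0 .
\]
When $\mathbf Z\in A_k$, the label $k$ is on the list under every attack, so $a_h(k,\mathbf Z)\ge1/(L-1)$. Markov's inequality over the templates proves \eqref{eq:ach}. For $L=2$ the defense is deterministic.

\head{Converse for randomized classifiers:}
We next show that
\begin{equation}\label{eq:randconv}
r>r_L\quad\Longrightarrow\quad R^*_{\rm rand}\ge1-\frac1L-o(1).
\end{equation}
The idea is to plant a collision among the templates without noticeably changing the law of any one of its participants. By Lemma~\ref{lem:slack}, choose an $L$-collision with $\|X-Z_j\|_p<\epsilon$ and a number $r'$ with $J(\nu)<r'<r$.

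In the planted experiment $\Pr^*$, choose distinct labels $k_1,\dots,k_L$ uniformly. Draw $(\mathbf X,(\bm\mu_{k_j},\mathbf Z_j)_{j\le L})$ with i.i.d.\ coordinates of law $\nu$, and draw the other templates as usual. The event $\mathcal B$ that some $\|\mathbf X-\mathbf Z_j\|_p$ exceeds $\epsilon$ has probability tending to zero. Outside $\mathcal B$, every classifier satisfies
\[
\sum_ja_h(k_j,\mathbf Z_j)\le\sum_jh_{k_j}(\mathbf X)\le1 .
\]
By symmetry,
\begin{equation}\label{eq:planted}
\E^*[a_h(k_1,\mathbf Z_1)\mid\mathcal M]\le1/L+{\Pr}^*(\mathcal B\mid\mathcal M).
\end{equation}

Let $\ell$ be the $d$-fold product of $d\nu^{(1)}/d\gamma_L$. The density $\Lambda$ of the planted $(\mathcal M,k_1,\mathbf Z_1)$ with respect to the true $(\mathcal M,k,\mathbf Z)$ is the average of $\ell(\bm\mu_k,\mathbf Z,\bm\mu_{k_2},\dots,\bm\mu_{k_L})$ over ordered tuples of distinct labels other than $k$. We claim that $\E|\Lambda-1|\to0$.

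For $\mathcal S\subseteq\{2,\dots,L\}$, let $\ell_{\mathcal S}$ be obtained from $\ell$ by integrating out the rival templates in positions outside $\mathcal S$. Thus $\ell_\emptyset=1$. Put
\[
\tilde\ell=\ell\cdot\mathbf 1\{\ell_{\mathcal S}\le e^{d|\mathcal S|r'}\text{ for all }\mathcal S\ne\emptyset\},
\]
and let $\tilde\Lambda\le\Lambda$ be the corresponding average. Under the planted law, $d^{-1}\log\ell_{\mathcal S}\to D_{|\mathcal S|}<|\mathcal S|r'$ by Lemma~\ref{lem:mono}. Hence $\E\tilde\Lambda\to1$.

Condition on $(k,\bm\mu_k,\mathbf Z)$. Each term of $\tilde\Lambda$ has mean at most $1$, and terms with disjoint tuples are independent. If two tuples share $s\ge1$ labels, integrating out the unshared templates of one term bounds that term by $e^{dsr'}$. The product of the two terms therefore has mean at most $e^{dsr'}$. A fraction $O(K^{-s})$ of the pairs of tuples share $s$ labels, so the conditional variance of $\tilde\Lambda$ is at most
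\[
\sum_{s=1}^{L-1}O(K^{-s}e^{dsr'})\to0 .
\]
Thus $\E|\Lambda-1|\le2(1-\E\tilde\Lambda)+o(1)\to0$, as claimed. By \eqref{eq:planted},
\[
1-R(h)\le\E\big[|\Lambda-1|\bigm|\mathcal M\big]+\E[\Lambda\mid\mathcal M]\big(1/L+{\Pr}^*(\mathcal B\mid\mathcal M)\big).
\]
The right side does not depend on $h$ and tends to $1/L$ in mean. This proves \eqref{eq:randconv}.

\head{Converse for deterministic classifiers:}
For $r_2<r<r_3$, the preceding argument gives only a risk of $1/2$. To reach $1$, we must show that every collection of labeled samples of non-negligible probability contains two samples with different labels within distance $2\epsilon$. We will construct a nearly positive semidefinite matrix supported on close pairs. The following lemma shows that this near positivity survives when the templates are sampled.

\begin{lemma}\label{lem:sample}
Let $B$ be a symmetric $m\times m$ matrix with $B\succeq-\xi I$, where $0<\xi\le1$. Let $E_1,\dots,E_K$ be i.i.d.\ symmetric $m\times m$ matrices with at most $m$ nonzero possible values and $\E E_1^2=I/K$. Suppose that $\|EB\|^2\le\beta$ and $\|EBE'\|\le\beta$ for all possible values $E,E'$. Then
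\[
\E\sup_{\sum_k\|\mathbf f_k\|^2\le1}\Big(-\sum_{k\ne l}\mathbf f_k^TE_kBE_l\mathbf f_l\Big)\le8\xi+8\sqrt{\beta\log m}+\frac\beta\xi(1+12\log m).
\]
\end{lemma}

\begin{proof}
Write $B=B_0+B_1$, where $B_1$ is the spectral part with eigenvalues above $\xi$. Then $\|B_0\|\le\xi$, $B_0^2\preceq B^2$ and $0\preceq B_1\preceq B^2/\xi$. It follows that
\[
\|EB_1E'\|\le\beta/\xi,\qquad\|EB_0\|^2\le\beta,\qquad\|EB_0E'\|\le2\beta/\xi .
\]
The sum of $\mathbf f_k^TE_kB_1E_l\mathbf f_l$ over all $k,l$ is nonnegative, and its diagonal terms total at most $\beta/\xi$. So $B_1$ contributes at most $\beta/\xi$ to the supremum.

For a uniformly random set $\mathcal S$ of labels, each ordered pair $k\ne l$ lies in $\mathcal S\times\mathcal S^c$ with probability $1/4$. The expected contribution of $B_0$ is therefore at most $4\max_{\mathcal S}\E\|C_{\mathcal S}\|$, where $C_{\mathcal S}$ is the block matrix $(E_kB_0E_l)_{k\in\mathcal S,\,l\notin\mathcal S}$.

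We use the matrix Chernoff bound~\cite[Theorem 5.1.1]{tropp}: independent positive semidefinite $n\times n$ matrices with $\|Y_k\|\le b$ satisfy
\[
\E\Big\|\sum_kY_k\Big\|\le2\Big\|\sum_k\E Y_k\Big\|+b\log n .
\]
Put $W=\sum_{l\notin\mathcal S}B_0E_l^2B_0$, so that $\|C_{\mathcal S}\|^2=\|\sum_{k\in\mathcal S}W^{1/2}E_k^2W^{1/2}\|$. Apply the bound to this sum given $W$, then to $W$, and then to the direct sum of $EWE$ over the nonzero values $E$, which has dimension at most $m^2$. We obtain
\begin{align*}
\E\|C_{\mathcal S}\|^2&\le2\E\|W\|+(\log m)\,\E\max_E\|EWE\|,\\
\E\|W\|&\le2\xi^2+\beta\log m,\\
\E\max_E\|EWE\|&\le2\beta+8(\beta/\xi)^2\log m .
\end{align*}
Hence $\E\|C_{\mathcal S}\|\le2\xi+2\sqrt{\beta\log m}+3(\beta/\xi)\log m$, which proves the lemma.
\end{proof}

Now let $r>r_2$. By Lemma~\ref{lem:slack}, there are a $2$-collision $\nu$ and numbers $r',\delta>0$ with $J(\nu)<r'<r$ and $\|Z_1-Z_2\|_p<2\epsilon-4\delta$.

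\medskip\noindent\emph{Step 1: rounding.}
Round $U_j$ and $N_j=Z_j-U_j$ down to multiples $\hat U_j,\hat N_j$ of $\delta$. The rounded variables have finite variance and hence finite entropy. We discard values of probability zero. A \emph{state} is a pair $s=(\mathbf u,\mathbf n)$ of a rounded template and a rounded noise vector in dimension $d$. Its probability factors as $\hat\gamma(s)=\hat P(\mathbf u)\hat Q(\mathbf n)$.

Call $s$ and $s'=(\mathbf u',\mathbf n')$ \emph{close} if $\|\mathbf u+\mathbf n-\mathbf u'-\mathbf n'\|_p\le2\epsilon-2\delta$. Rounding lowers each coordinate of a clean sample by an amount in $[0,2\delta)$. Two samples with close states are therefore within $2\epsilon$, and can both be moved to their midpoint. If their labels differ, a deterministic classifier cannot have $a_h=1$ at both.

For $w\in[0,1]$, define a law on two rounded scalar pairs as follows. With probability $(1+w)/2$, use $((\hat U_1,\hat N_1),(\hat U_2,\hat N_2))$. Otherwise use two identical copies of $(\hat U_1,\hat N_1)$. By data processing and convexity, the mutual information between the second template entry and the first pair is at most $J(\nu)+\frac{1-w}2H(\hat U_1)$. This is less than $r'$ on some interval $[w_-,w_+]$ with $0<w_-<w_+<1$.

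Let $\lambda_w(s,s')$ be the $d$-fold product of this law, and $\lambda_w(s,\mathbf u')=\sum_{\mathbf n'}\lambda_w(s,(\mathbf u',\mathbf n'))$. Call $(s,s')$ \emph{$w$-good} if it is close and
\begin{equation}\label{eq:good}
\lambda_w(s,\mathbf u')\le e^{dr'}\hat\gamma(s)\hat P(\mathbf u'),\qquad
\lambda_w(s',\mathbf u)\le e^{dr'}\hat\gamma(s')\hat P(\mathbf u).
\end{equation}
We have $\|\hat U_1+\hat N_1-\hat U_2-\hat N_2\|_p<2\epsilon-2\delta$. So for each $w\in[w_-,w_+]$, the law of large numbers shows that a pair drawn from $\lambda_w$ is $w$-good with probability tending to one.

\medskip\noindent\emph{Step 2: analytic continuation.}
The Cauchy--Schwarz inequality gives the following form of the Schur test. If a nonnegative array $\lambda$ has row sums at most $\alpha\hat\gamma(s)$ and column sums at most $\alpha'\hat\gamma(s')$, then
\begin{equation}\label{eq:schur}
\Big\|\Big(\lambda(s,s')\big/\sqrt{\hat\gamma(s)\hat\gamma(s')}\Big)_{s,s'}\Big\|\le\sqrt{\alpha\alpha'} .
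\end{equation}
Let $F(w)$ be the matrix in \eqref{eq:schur} for $\lambda=\lambda_w$, viewed as an operator on $\ell^2$. Then
\[
F(w)=\Big(\frac{1+w}2\,T+\frac{1-w}2\,I\Big)^{\otimes d},
\]
where $T$, the case $d=w=1$, is a self-adjoint contraction. This formula extends $F$ to complex $w$. For $t\in[-1,1]$ and $|w|\le1$ we have $|\frac{1+t}2-w\frac{1-t}2|\le1$, so the spectral theorem gives $\|F(w)\|\le1$ on the unit disc. Also, $F(0)$ is positive semidefinite and fixes the unit vector $\sqrt{\hat\gamma}$. Hence
\begin{equation}\label{eq:psd}
F(0)\succeq\sqrt{\hat\gamma}\,\sqrt{\hat\gamma}^{\,T}.
\end{equation}

We have positivity at $w=0$, but the bounds \eqref{eq:good} only near $w=1$. To connect the two, fix $\xi\in(0,1/2)$ and choose finitely many distinct $w_j\in[w_-,w_+]$ with $\prod_jw_j\le\xi$. The Blaschke product $b(w)=\prod_j(w-w_j)/(1-w_jw)$ has modulus one on the unit circle. By the residue theorem,
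\[
\frac{b(0)}{2\pi i}\oint_{|w|=1}\frac{F(w)}{w\,b(w)}\,dw=F(0)-\sum_jc_jF(w_j),\qquad c_j=-\frac{b(0)}{w_jb'(w_j)} .
\]
The $c_j$ are real and do not depend on $d$. Since $|b(0)|\le\xi$,
\begin{equation}\label{eq:extrap}
\Big\|F(0)-\sum_jc_jF(w_j)\Big\|\le\xi .
\end{equation}

\medskip\noindent\emph{Step 3: truncation.}
Let $\eta$ be the maximum over $j$ of the $\lambda_{w_j}$-probability that a pair is not $w_j$-good, so that $\eta\to0$. Let $\Omega$ be the set of states $s$ such that
\begin{itemize}
\item $\hat\gamma(s)\ge\exp(-d(H(\hat U_1,\hat N_1)+1))$, and
\item for each $j$, the conditional $\lambda_{w_j}$-probability given $s$ that $(s,s')$ is not $w_j$-good is at most $\sqrt\eta$.
\end{itemize}
Then $m=|\Omega|$ satisfies $\log m=O(d)$. The law of large numbers and Markov's inequality give $\hat\gamma(\Omega)\to1$.

Let $F_j$ be the restriction of $F(w_j)$ to $\Omega\times\Omega$, with the entries that are not $w_j$-good set to zero. By \eqref{eq:schur}, setting these entries to zero changes the restriction by at most $\sqrt\eta$ in norm. Let $\mathbf v$ be the restriction of $\sqrt{\hat\gamma}$ to $\Omega$. For large $d$, \eqref{eq:psd} and \eqref{eq:extrap} give
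\[
B:=\sum_jc_jF_j-\mathbf v\mathbf v^T\succeq-2\xi I .
\]
Let $\Pi_{\mathbf u}$ be the coordinate projection onto the states in $\Omega$ with template $\mathbf u$. By \eqref{eq:good} and \eqref{eq:schur},
\[
\|\Pi_{\mathbf u}F_j\|^2\le e^{dr'}\hat P(\mathbf u),\qquad
\|\Pi_{\mathbf u}F_j\Pi_{\mathbf u'}\|\le e^{dr'}\sqrt{\hat P(\mathbf u)\hat P(\mathbf u')} .
\]
Also $\|\mathbf v\|\le1$ and $\|\Pi_{\mathbf u}\mathbf v\|^2\le\hat P(\mathbf u)$. Let $\hat{\bm\mu}_k$ be the rounded $k$th template, and put
\[
E_k=\Pi_{\hat{\bm\mu}_k}\big/\sqrt{K\hat P(\hat{\bm\mu}_k)} .
\]
Then $\E E_k^2=I/K$. Lemma~\ref{lem:sample} applies with $2\xi$ in place of $\xi$ and with $\beta=(1+\sum_j|c_j|)^2e^{dr'}/K$, which is exponentially small in $d$. The supremum $\Gamma$ in that lemma depends only on the templates, and satisfies $\E\Gamma\le16\xi+o(1)$.

\medskip\noindent\emph{Step 4: bounding the accuracy.}
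Take any deterministic $h$. Let $\Omega_k$ be the set of states $(\hat{\bm\mu}_k,\mathbf n)\in\Omega$ such that $a_h(k,\bm\mu_k+\mathbf N)=1$ for some noise vector $\mathbf N$ that rounds to $\mathbf n$. Let $\mathbf f_k$ equal $\sqrt{\hat Q(\mathbf n)/K}$ on $\Omega_k$ and zero elsewhere, and put $\alpha_k=\sum_{\Omega_k}\hat Q(\mathbf n)\le1$. Then $\sum_k\|\mathbf f_k\|^2\le1$ and $\mathbf v^TE_k\mathbf f_k=\alpha_k/K$.

For $k\ne l$, no state of $\Omega_k$ is close to a state of $\Omega_l$, so $\mathbf f_k^TE_kF_jE_l\mathbf f_l=0$ for every $j$. Consequently
\[
\Gamma\ge\frac1{K^2}\sum_{k\ne l}\alpha_k\alpha_l\ge\Big(\frac1K\sum_k\alpha_k\Big)^2-\frac1K ,
\]
and therefore
\[
1-R(h)\le\sqrt{\Gamma+1/K}+\frac1K\sum_k\hat Q\{\mathbf n:(\hat{\bm\mu}_k,\mathbf n)\notin\Omega\}.
\]
The right side does not depend on $h$, and its mean is at most $4\sqrt\xi+o(1)$. Since $\xi$ is arbitrary, $R^*_{\rm det}\to1$. Together with Lemma~\ref{lem:mono}, \eqref{eq:ach} and \eqref{eq:randconv}, this proves Theorem~\ref{thm:main}. \qed

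\section{Analytical and Numerical Examples}

\head{Gaussian templates and $\ell_2$ attacks:}
Here each threshold reduces to a maximization over one variable.

\begin{proposition}\label{prop:l2}
Let $P=\mathcal N(0,S)$ with $S>0$, and let $p=2$. Put $t(u)=(\sqrt S\,u-\epsilon)_+$ and $G(u)=1-u^2-t(u)^2/\sigma^2$. For $L\ge2$,
\begin{equation}\label{eq:l2}
r_L=-\frac12\max_{u>0:\,G(u)>0}\Big\{\log\frac{Lu^2}{L-1}+\frac{\log(L\,G(u))}{L-1}\Big\}.
\end{equation}
Moreover, $r_L<r_{L+1}$ whenever $\epsilon^2<SL/(L+1)$.
\end{proposition}

\begin{proof}
Replacing a collision by the centered Gaussian law with the same covariance preserves the constraints and does not increase $J$. So let $\nu$ be centered Gaussian with $J(\nu)<\infty$. Put $U_*=L^{-1}\sum_jU_j$, $V_j=U_j-U_*$ and $N_j=Z_j-U_j$. Define $u\in(0,1)$ by $\E V_1^2=Su^2$, and write $t=t(u)$.

The correlation matrix of $(U_1,\dots,U_L)$ has determinant $L(1-u^2)(Lu^2/(L-1))^{L-1}$. Since $N_1$ is independent of $U_1$, we may set $c=\E N_1U_*=-\E N_1V_1$. By symmetry, the regression of $N_1$ on $U_1,\dots,U_L$ involves only the uncorrelated variables $U_*$ and $V_1$. It explains variance $c^2/(Su^2(1-u^2))$. Adding $I(N_1;U_1,\dots,U_L)$ to the divergence of the $U_j$ from independence gives
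\[
e^{-2(L-1)J(\nu)}=L\Big(\frac{Lu^2}{L-1}\Big)^{L-1}\Big(1-u^2-\frac{c^2}{S\sigma^2u^2}\Big).
\]
Symmetry also gives $\E XV_1=0$. Hence $Su^2-c=\E(Z_1-X)V_1\le\epsilon\sqrt S\,u$, so $|c|\ge\sqrt S\,ut$. When $G(u)>0$, the value $c=\sqrt S\,ut$ is attained by
\[
N_j=\frac{c\,U_*}{S(1-u^2)}-\frac{c\,V_j}{Su^2}+N_*,\qquad X=\frac1L\sum_jZ_j,
\]
with an independent $N_*\sim\mathcal N(0,\sigma^2-t^2/(1-u^2))$. Indeed, $\|Z_j-X\|_2=\sqrt S\,u-t\le\epsilon$. This proves \eqref{eq:l2}.

Treat $\theta=1/L$ as a real parameter. The expression in braces is strictly concave in $u$, and its stationary point satisfies
\begin{equation}\label{eq:stat}
G(u)=\theta\,(1+\epsilon t(u)/\sigma^2).
\end{equation}
By the envelope theorem, the derivative of the maximum in $\theta$ is $(1-\theta)^{-2}\log(G(u)/\theta)\ge0$. It vanishes only if $t(u)=0$, which by \eqref{eq:stat} forces $u^2=1-\theta$ and $\epsilon^2\ge S(1-\theta)$. The last claim follows.
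\end{proof}

For $S=4$, $\sigma=1$ and $\epsilon=1/2$, equation \eqref{eq:stat} becomes $5u^2-(2-\theta)u-\frac34(1-\theta)=0$. The resulting limits are shown below, with thresholds rounded to three decimals. Without an attack, the threshold would be $I_0=\frac12\log5\approx0.805$.
\begin{center}
\begin{tabular}{l|ccccc}
rate $r$&$(0,\,0.329)$&$(0.329,\,0.383)$&$(0.383,\,0.404)$&$\cdots$&$(0.453,\,\infty)$\\ \hline
$\lim R^*_{\rm det}$&$0$&$1$&$1$&$\cdots$&$1$\\
$\lim R^*_{\rm rand}$&$0$&$1/2$&$2/3$&$\cdots$&$1$
\end{tabular}
\end{center}

\head{Small $\ell_\infty$ attacks:}
Let $\bar U_j$ be the average of the $U_i$ with $i\ne j$. Let $\E_0$ denote expectation under $\nu_0$, where the $U_j$ are independent draws from the posterior of $U$ given a common $Z$.

\begin{proposition}\label{prop:slope}
Let $p=\infty$, and suppose that $\E e^{c|U|}<\infty$ for some $c>0$. For fixed $L\ge2$, as $\epsilon\to0$,
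\[
r_L=I_0-\frac{\epsilon}{\sigma^2}\,\E_0|U_1-\bar U_1|+o(\epsilon).
\]
\end{proposition}

For $P=\mathcal N(0,S)$, the loss per unit of $\epsilon/\sigma$ is $\sqrt{\frac2\pi\cdot\frac{L}{L-1}\cdot\frac{S}{S+\sigma^2}}$. So any fixed number of thresholds are distinct when $\epsilon$ is small enough.

\begin{proof}
By \eqref{eq:fill}, $d\nu_0^{(1)}/d\gamma_L=\prod_{j\ge2}\kappa(u_j,z)$. The function $\log\kappa(u,z)-uz/\sigma^2$ is a sum of an integrable function of $u$ and one of $z$. A collision fixes the marginal laws, and has $\E X(U_1-\bar U_1)=0$ by symmetry. Therefore
\begin{equation}\label{eq:identity}
J(\nu)=I_0-\frac{\E_\nu(Z_1-X)(U_1-\bar U_1)}{\sigma^2}+\frac{D(\nu^{(1)}\|\nu_0^{(1)})}{L-1}.
\end{equation}
Since $|Z_1-X|\le\epsilon$, the Gibbs variational inequality gives
\[
J(\nu)\ge I_0-\frac1{L-1}\log\E_0e^{(L-1)\epsilon|U_1-\bar U_1|/\sigma^2}.
\]
Expanding in $\epsilon$ proves the lower bound.

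For the upper bound, fix $M$ and a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-M,M]$. Starting from $\nu_0$, define $\nu_1$ by setting
\[
Z_j=X+\epsilon\,\chi(X)\sign(U_j-\bar U_j)\,\mathbf 1\{\max_i|U_i|\le M\}.
\]
Given $U_1,\dots,U_L\in[-M,M]$, the log density of $X$ has uniformly bounded derivative on compact sets. A change of variables shows that $|d\nu_1^{(1)}/d\nu_0^{(1)}-1|\le C\epsilon$ for small $\epsilon$, with $C>0$ independent of $\epsilon$.

Put $\tau=2C\epsilon$. Under $(1-\tau)\nu_1$, each pair has marginal $(1-\rho)\gamma$ with $\tau/2\le\rho\le3\tau/2$. Thus $\nu=(1-\tau)\nu_1+\nu[\rho]$ is a collision. By \eqref{eq:fill}, $d\nu^{(1)}/d\nu_0^{(1)}=1+O(\epsilon)$ uniformly, so the divergence in \eqref{eq:identity} is $O(\epsilon^2)$. The expectation in \eqref{eq:identity} equals
\[
(1-\tau)\,\epsilon\,\E_0\big[\chi(X)\,|U_1-\bar U_1|\,\mathbf 1\{\max_i|U_i|\le M\}\big].
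\]
Let $\epsilon\to0$ and then $M\to\infty$.
\end{proof}

\head{Comparison with the GLRT:}
For $p=\infty$, the GLRT of~\cite{pmp1} chooses the label minimizing $\|g_\epsilon(\mathbf X-\bm\mu_k)\|^2$, where $g_\epsilon(y)=\sign(y)(|y|-\epsilon)_+$ acts on each coordinate. Let $r_{\rm GLRT}$ be the supremum of the rates at which its risk tends to zero, or $0$ if there are none. Theorem~\ref{thm:main} gives $r_{\rm GLRT}\le r_2$. The next calculations are of the kind used for mismatched decoding~\cite{mkls}.

\begin{proposition}
Let $p=\infty$.
\begin{enumerate}
\item[(a)] If $\E e^{c|U|}<\infty$ for some $c>0$, then $r_{\rm GLRT}=r_2-o(\epsilon)$ as $\epsilon\to0$.
\item[(b)] Let $P$ be uniform on $\{-A,A\}$ with $A>\epsilon$. Let $I_{\rm bin}$ be the mutual information of equally likely inputs $\pm(A-\epsilon)$ in noise $\mathcal N(0,\sigma^2)$. Then
\[
r_{\rm GLRT}<r_2=r_3=\dots=r_\infty=I_{\rm bin}.
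\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For all $y$ we have $0\le g_\epsilon(y)^2-y^2+2\epsilon|y|\le\epsilon^2$. Hence, for $|e|\le\epsilon$,
\[
\frac{g_\epsilon(z+e-u)^2-g_\epsilon(z+e-u')^2}{2\sigma^2}\le\log\frac{\kappa(u',z)}{\kappa(u,z)}+\frac{\epsilon\,\omega(u,z,u')+3\epsilon^2}{\sigma^2},
\]
where $\omega(u,z,u')=|u-u'|-|z-u|+|z-u'|$ lies in $[0,2|u-u'|]$. A rival can tie with or beat the true class under some attack only if the right side, summed over coordinates, is nonnegative. Apply Markov's inequality to the exponential of this sum, given the true template and the noise. By the law of large numbers, the conditional probability is at most $e^{-dr_*+o(d)}$ with probability tending to one, where
\[
r_*=I_0-\E_0\log\E_0\big[e^{\epsilon\omega(U_1,Z_1,U_2)/\sigma^2}\bigm|U_1,Z_1\big]-3\epsilon^2/\sigma^2 .
\]
A union bound over rivals gives $r_{\rm GLRT}\ge r_*$. By symmetry, $\E_0\omega=\E_0|U_1-U_2|$. Jensen's inequality then gives $r_*\ge I_0-\epsilon\E_0|U_1-U_2|/\sigma^2-O(\epsilon^2)$. Now apply Proposition~\ref{prop:slope} with $L=2$.

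(b) Taking $X=Z-\epsilon\sign(U)$ shows $r_\infty\le I_{\rm bin}$. For the minimum distance rule, the attack $-\epsilon\sign(\bm\mu_k)$ minimizes the margin against every rival at once. Its risk is therefore the maximum likelihood error probability of a random code with inputs $\pm(A-\epsilon)$. This tends to zero for $r<I_{\rm bin}$ by Shannon's theorem. Theorem~\ref{thm:main} gives $r_2\ge I_{\rm bin}$, so all the thresholds equal $I_{\rm bin}$.

Use the same attack against the GLRT. By symmetry, take all entries of the true template equal to $A$, so that the observed coordinates $Y_i$ are i.i.d.\ $\mathcal N(A-\epsilon,\sigma^2)$. A rival differs from the true template on a uniformly random set $\mathcal S$ of coordinates. It has strictly smaller cost if $\sum_{i\in\mathcal S}\psi(Y_i)<0$, where $\psi(y)=g_\epsilon(y+A)^2-g_\epsilon(y-A)^2$.

Given the $Y_i$, the normalized log moment generating function of $-\sum_{i\in\mathcal S}\psi(Y_i)$ converges almost surely to
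\[
\varphi(s)=\E\log\frac{1+e^{-s\psi(Y_1)}}2 .
\]
This function is finite and differentiable on $\mathbb R$. Since $\psi(Y_1)$ takes both signs, it grows linearly in both directions and attains its minimum. The G\"artner--Ellis lower bound~\cite{dz} shows that a given rival beats the true class with conditional probability at least $\exp(d\min\varphi-o(d))$. The rivals are conditionally independent, so the risk tends to one for $r>-\min\varphi$.

Finally, $\psi$ is odd, so $\varphi(s)+\log2$ is the logarithmic loss of predicting the binary input with log odds $s\psi(y)$. The true log odds are $2(A-\epsilon)y/\sigma^2$, whereas $\psi(y)=(y+A-\epsilon)^2$ on $[A-\epsilon,A+\epsilon]$. For every $s$, the loss therefore strictly exceeds the conditional entropy $\log2-I_{\rm bin}$. Hence $r_{\rm GLRT}\le-\min\varphi<I_{\rm bin}$.
\end{proof}

\section{Conclusion}

For exponentially many i.i.d.\ templates in white Gaussian noise, the limiting minimax risk away from the thresholds is determined by the scalar problems \eqref{eq:rL}. Collisions between two classes decide whether any deterministic defense works. Collisions among more classes decide how much accuracy randomization can recover. The thresholds also provide a multi-class benchmark for the GLRT under $\ell_\infty$ attacks. It meets this benchmark to first order in the budget when the template entries have an exponential moment, but need not meet it exactly.

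Our defense is defined by an exhaustive search, and it would be useful to find a simple statistic that attains $r_2$ in general. The behavior at the thresholds, and the best rate when the templates can be designed, are not settled here.

\end{document}
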